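# The odd cycle polytope of a dense random graph has nearly quadratic extension complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries and Perscheid shortened Yannakakis' extended formulation of the odd cycle polytope and tested it on random graphs $G(n,p)$. For fixed $p\in(0,1)$, both formulations have order $n^3$ inequalities. We prove that, for fixed $p$ and with high probability, every extended formulation of this polytope has $\Omega(n^2/\log^3 n)$ inequalities, and that $O(n^2\log^4 n)$ inequalities suffice. The lower bound remains valid for convex constraints that involve a bounded number of affine forms each, so it covers second-order cone programs. It is a property of exact descriptions: for fixed $\varepsilon>0$, the same polytope can be approximated within a factor $1-\varepsilon$ with $n(\log n)^{O(1)}$ inequalities.

*Keywords:* Stable set, Odd cycle inequalities, Extension complexity, Random graph, Minrank

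## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and no isolated vertex. We write $N(v)$ for the neighborhood of $v$, put $N[v]:=N(v)\cup\{v\}$, and let $A:=\{(u,v):uv\in E\}$ be the set of the $2m$ arcs. The incidence vector $\chi^I$ of every stable set $I$ satisfies

$$x_v\ge 0\qquad\forall v\in V,\tag{1}$$

$$x_u+x_v\le 1\qquad\forall uv\in E,\tag{2}$$

$$\sum_{v\in C}x_v\le\frac{|C|-1}{2}\qquad\forall\text{ odd cycles }C.\tag{3}$$

These inequalities define the *odd cycle polytope* $P^{OC}(G)$. An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. The least number of inequalities in such a system is the *extension complexity* $\operatorname{xc}(P)$.

Yannakakis [14] proved $\operatorname{xc}(P^{OC}(G))=O(mn)$. De Vries and Perscheid [6] reduced his formulation to $2n^2$ variables and $4mn+2n$ inequalities. They compared the two formulations on random graphs $G(n,p)$ with $0.05\le p\le0.2$. We determine, up to logarithmic factors, how far the reduction can be carried in this model. For every fixed $p\in(0,1)$ and with high probability (w.h.p.), that is, with probability tending to $1$ as $n\to\infty$,

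$$\Omega\!\left(\frac{n^2}{\log^3n}\right)\ \le\ \operatorname{xc}\big(P^{OC}(G(n,p))\big)\ \le\ O(n^2\log^4n).$$

The case $p=1/2$ gives these bounds for almost all graphs. The lower bound is the main result. Theorem 5.1 states it for convex formulations and for $p$ as small as $10\sqrt{\ln n/n}$.

The closest earlier lower bound that we know is due to Aprile et al. [2]. They prove $\Omega(n\log n)$ for the stable set polytopes of incidence graphs of projective planes. These graphs are bipartite, so the polytopes are odd cycle polytopes. Fiorini et al. [7] describe the convex hull of the edges of any graph with $O(n^2/\log n)$ inequalities, and their method can be used to save one logarithmic factor in the cubic upper bound. Braun et al. [5] prove lower bounds for the stable set problem itself on random graphs, but these do not apply to its odd cycle relaxation. For the spanning tree polytope of the complete graph, Pelleriti and Pokutta [11] recently showed that the classical cubic formulations are nearly optimal.

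Sections 2 and 3 provide the two ingredients of the lower bound, a rank property of random graphs and a family of points of $P^{OC}(G)$. Section 4 proves the bounds under deterministic hypotheses, and Section 5 applies them to $G(n,p)$.

## 2. Minrank of random graphs

The *minrank* of a graph is the least rank of a matrix that has a nonzero diagonal and vanishes on all pairs of distinct nonadjacent vertices. We need it to be large for all graphs that arise from $G$ by keeping some disjoint small vertex sets and shrinking each of them to a point.

**Definition 2.1.** *Let $L\ge2$ be an integer. The graph $G$ is $L$-generic if the following holds. Let $U_1,\dots,U_\ell\subseteq V$ be pairwise disjoint nonempty sets of size at most $4$. Let $B\in\mathbb R^{\ell\times\ell}$ have nonzero diagonal entries, and let $B_{jl}=0$ whenever $j\ne l$ and no edge joins $U_j$ and $U_l$. Then $\ell\le L\cdot\operatorname{rank}B$.*

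The *zero pattern* of a vector or matrix is the set of positions at which it vanishes.

**Lemma 2.2** (Rónyai et al. [13]). *A sequence of $M$ real polynomials of degree at most $d$ in $\nu$ variables attains at most $\binom{Md+\nu}{\nu}\le(Md+1)^\nu$ zero patterns.*

The next proof is the sparse basis argument of Golovnev et al. [8], combined with Lemma 2.2 as in Alon et al. [1]. We include it because we need the conclusion for all choices of the sets $U_j$ at once.

**Lemma 2.3.** *Let $0<p<1$, $\bar p:=1-(1-p)^{16}$ and $L:=1+\lceil36\ln n/\ln(1/\bar p)\rceil$. Then $G(n,p)$ is $L$-generic with probability at least $1-1/(n-1)$.*

*Proof.* Suppose that $G$ is not $L$-generic, and choose a violation $U_1,\dots,U_\ell,B$ with $\ell$ minimal. Let $\rho$ be the rank of $B$, so that $L\rho<\ell$. Let $s$ be the number of nonzero entries of $B$, and put $t:=\lfloor s/L\rfloor$.

Sort the rows by increasing number of nonzero entries and select a row basis greedily. Let $1\le j\le\rho$. By minimality of $\ell$, the principal submatrix belonging to the first $(j-1)L+1$ rows has rank at least $j$. The $j$-th basis row is therefore among these rows. It has no more nonzero entries than any of the rows in positions $(j-1)L+1,\dots,jL$. Summing over $j$ shows that the row basis has at most $t$ nonzero entries. The same argument gives a column basis with at most $t$ nonzero entries.

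Every column of $B$ is nonzero and hence has a nonzero entry in a basis row. Thus $\ell\le t$, and $B$ has at least $s-\ell\ge(L-1)t$ nonzero entries off the diagonal.

For given $t$ we now count, without reference to $G$, the sequences $U_1,\dots,U_\ell$ and zero patterns that can occur. There are at most $n\cdot n^{4t}$ choices for $\ell$ and the sets. There are at most $n^{4t}$ choices for the positions of the nonzero entries in the two bases. These positions determine the index sets $I$ and $J$ of the basis rows and columns. The matrix $B_{IJ}$ is invertible, and

$$\det(B_{IJ})\,B=B_{*J}\operatorname{adj}(B_{IJ})\,B_{I*}.$$

The entries on the right are polynomials of degree at most $\ell+1$ in the at most $2t$ nonzero entries of the bases. By Lemma 2.2 they attain at most $(\ell^2(\ell+1)+1)^{2t}\le n^{8t}$ zero patterns. Altogether there are at most $n^{17t}$ possibilities.

Each possibility requires an edge between $U_j$ and $U_l$ for at least $(L-1)t/2$ unordered pairs $\{j,l\}$. These events are independent, and each has probability at most $\bar p$. Hence $G(n,p)$ fails to be $L$-generic with probability at most

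$$\sum_{t\ge1}n^{17t}\,\bar p^{\,(L-1)t/2}\le\sum_{t\ge1}n^{-t}=\frac1{n-1}.\qquad\square$$

## 3. Slacks of the triangle inequalities

The point $(\frac13,\dots,\frac13)$ lies in $P^{OC}(G)$, and every triangle inequality is tight there. We perturb this point once for each arc. For $t\in V$ define $z_t\in\mathbb R^A$ by

$$z_t(a,b):=\begin{cases}-2,&t=a,\\ 2,&t\in N(a)\cap N(b),\\ 1,&t\in N(a)\setminus N[b],\\ 0,&t=b\text{ or }t\notin N[a].\end{cases}$$

For $(a,b)\in A$ let $x^{ab}$ be the point with coordinates $x^{ab}_t:=\frac13-\frac1{12}z_t(a,b)$. For a triangle $T$ of $G$ put $S_T:=\sum_{t\in T}z_t$, so that

$$S_T(a,b)=12\Big(1-\sum_{t\in T}x^{ab}_t\Big).$$

Let $S$ be the matrix with rows $S_T$. It has the following zeros:

$$S_T(a,b)=0\quad\text{if }T\cap N[a]=\emptyset,\tag{4}$$

$$S_T(a,b)=0\quad\text{if }a,b\in T,\tag{5}$$

$$S_T(a,b)=0\quad\text{if }a\in T\text{ and }(T\setminus\{a\})\cap N[b]=\emptyset.\tag{6}$$

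**Lemma 3.1.** *Every point $x^{ab}$ belongs to $P^{OC}(G)$.*

*Proof.* We have $x^{ab}_a=\frac12$, and all other coordinates lie in $[\frac16,\frac13]$. This gives (1) and (2). It also gives (3) for cycles of length at least $5$ and for triangles that avoid $a$. A triangle through $a$ and $b$ is covered by (5). In any other triangle through $a$, the two remaining coordinates are at most $\frac14$. $\square$

The lower bound will hold for the following class of formulations.

**Definition 3.2.** *A formulation of width $k\ge1$ and size $r\ge1$ of a set $P$ is a representation $P=\pi(Q)$ with*

$$Q=\{y\in\mathcal A:\ \varphi_i(y)\in C_i\text{ for }i=1,\dots,r\},$$

*where $\mathcal A$ is an affine space of any finite dimension, $\pi$ and the $\varphi_i:\mathcal A\to\mathbb R^k$ are affine maps, and the sets $C_i\subseteq\mathbb R^k$ are convex.*

An extended formulation with $r$ inequalities has width $1$ and size $r$. A second-order cone of dimension $d$ can be expressed by at most $d$ cones of dimension at most $3$, see [4]. So a second-order cone formulation whose cones have total dimension $r$ yields a formulation of width $3$ and size at most $r$. Semidefinite formulations with blocks of bounded order have bounded width.

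The next lemma is a version of the factorization theorems of Yannakakis [14] and Gouveia et al. [9].

**Lemma 3.3.** *If $P^{OC}(G)$ has a formulation of width $k$ and size $r$, then $S=S^1+\dots+S^r$ with nonnegative matrices $S^i$ of rank at most $k+1$.*

*Proof.* Replace each $C_i$ by $\varphi_i(Q)$, which does not change $Q$. Put $\varphi:=(\varphi_1,\dots,\varphi_r)$ and $C:=C_1\times\dots\times C_r$, and take $y^0$ in the relative interior $\operatorname{ri}Q$. Affine maps commute with taking relative interiors [12, Theorem 6.6], so $\varphi(y^0)\in\operatorname{ri}C$.

Fix a triangle $T$. The affine function $\sigma(y):=12(1-\sum_{t\in T}\pi(y)_t)$ is nonnegative on $Q$. Therefore the affine set $\{(\varphi(y),\sigma(y)):y\in\mathcal A\}$ is disjoint from the relatively open convex set $\operatorname{ri}C\times(-\infty,0)$. By [12, Theorem 11.2], some affine function

$$(c,s)\mapsto\sum_i\lambda_{T,i}(c_i)-\mu s$$

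vanishes on the first set and is positive on the second. Comparing its values at $(\varphi(y^0),\sigma(y^0))$ and $(\varphi(y^0),-1)$ gives $\mu>0$, so we may take $\mu=1$. Then $\sigma=\sum_i\lambda_{T,i}\circ\varphi_i$ on $\mathcal A$, and by continuity $\sum_i\lambda_{T,i}(c_i)\ge0$ on $C$.

By (5) and Lemma 3.1, $\sigma$ vanishes at some $y^*\in Q$. After moving constants between the summands, we have $\lambda_{T,i}(\varphi_i(y^*))=0$ for all $i$. Varying one $c_i$ at a time now shows that $\lambda_{T,i}\ge0$ on $C_i$.

Choose $y^{ab}\in Q$ with $\pi(y^{ab})=x^{ab}$, and set $S^i_T(a,b):=\lambda_{T,i}(\varphi_i(y^{ab}))$. The rank bound holds because the affine functions on $\mathbb R^k$ form a space of dimension $k+1$. $\square$

## 4. Bounds on formulations for odd cycles

### 4.1. A lower bound

In this subsection $G$ is $L$-generic and $S=S^1+\dots+S^r$ is a decomposition as in Lemma 3.3. By nonnegativity, every $S^i$ has the zeros (4)–(6). We put $\kappa:=k+1$ and $\Lambda:=\kappa L\ge4$.

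For $F\in\mathbb R^A$ and $a\in V$, let $F[a]\in\mathbb R^{N(a)}$ be the vector $b\mapsto F(a,b)$. Note that $z_t[a]=0$ if $t\notin N[a]$. We first show that the nonzero entries of each $S^i$ are tied to few vertices.

**Lemma 4.1.** *For every $i$ there are a set $H_i\subseteq V$ of size at most $4\Lambda$ and sets $H_{i,t}\subseteq V$, $t\in V$, of size at most $3\Lambda$ with the following property. Whenever $S^i_T[a]\neq0$,*

*(a) $H_i$ meets $T\cup\{a\}$, and*

*(b) $H_{i,t}$ meets $(T\setminus\{t\})\cup\{a\}$ for every $t\in T\setminus N[a]$.*

*Proof.* Take a maximal family of pairs $(T_j,a_j)$ such that $S^i_{T_j}[a_j]\ne0$ and the sets $U_j:=T_j\cup\{a_j\}$ are pairwise disjoint. Choose $b_j$ with $S^i_{T_j}(a_j,b_j)\ne0$, and let $B_{jl}:=S^i_{T_j}(a_l,b_l)$. This matrix has a nonzero diagonal and rank at most $\kappa$. If $j\ne l$ and no edge joins $U_j$ and $U_l$, then $T_j\cap N[a_l]=\emptyset$, and $B_{jl}=0$ by (4). So the family has at most $\Lambda$ members. By maximality, $H_i:=\bigcup_jU_j$ satisfies (a).

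For (b), fix $t$ and repeat the argument. This time use only pairs with $t\in T_j\setminus N[a_j]$, and let $U_j:=(T_j\setminus\{t\})\cup\{a_j\}$. Since $t\notin N[a_l]$ for all $l$, the absence of edges between $U_j$ and $U_l$ again implies $T_j\cap N[a_l]=\emptyset$. $\square$

**Theorem 4.2.** *Let $G$ be $L$-generic with $\tau\geq1$ triangles, and let every edge lie in at most $\Delta$ triangles. Then every formulation of $P^{OC}(G)$ of width $k$ has size*

$$r\ \ge\ \frac{\tau/\Delta-4Ln}{31\,(k+1)^3L^3}.$$

*Proof.* Call a triangle *bad* if, for some $i$, it contains distinct vertices $t\in H_i$ and $t'\in H_{i,t}$. Call it *good* otherwise. There are at most $12\Lambda^2r\Delta$ bad triangles.

Put $R_i:=H_i\cup\bigcup_{t\in H_i}H_{i,t}$, so that $|R_i|\le4\Lambda+12\Lambda^2\le13\Lambda^2$. For $a,w\in V$ define

$$X_a:=\operatorname{span}\big(\{\mathbf 1\}\cup\{S^i_T[a]:a\in R_i,\ T\text{ a triangle}\}\big)\subseteq\mathbb R^{N(a)},$$

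$$W_w:=\operatorname{span}\big(\{z_w\}\cup\{S^i_T:w\in H_i,\ T\text{ a triangle}\}\big)\subseteq\mathbb R^{A}.$$

Each $S^i$ has rank at most $\kappa$, and therefore

$$\sum_a\dim X_a\le n+13\kappa\Lambda^2r,\qquad\sum_w\dim W_w\le n+4\kappa\Lambda r.\tag{7}$$

Fix an ordering $T=(u,v,w)$ of every good triangle, and set

$$D_T:=z_w-\sum_{i:\,w\in H_i}S^i_T\ \in W_w.$$

We claim that

$$D_T[a]\in X_a\qquad\text{for every }a\text{ with }u,v\notin N[a].\tag{8}$$

For such an $a$ we have $S_T[a]=z_w[a]$, and hence $D_T[a]=\sum_{i:\,w\notin H_i}S^i_T[a]$. Consider a nonzero term of this sum. By Lemma 4.1(a), either $a\in H_i$ or some $t\in\{u,v\}$ lies in $H_i$. In the second case Lemma 4.1(b) gives $a\in H_{i,t}$, because $T$ is good. In both cases $a\in R_i$, so the term lies in $X_a$. This proves (8).

We say that a good triangle $T=(u,v,w)$ has *type I* if $D_T[u]\in X_u$, and *type II* otherwise. The spaces $X_u$ will bound the number of triangles of type I, and the spaces $W_w$ the number of triangles of type II.

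*Type I.* Fix $u$. Take a maximal family of triangles $T_j=(u,v_j,w_j)$ of type I for which the sets $U_j:=\{v_j,w_j\}$ are pairwise disjoint. Let

$$B_{jl}:=D_{T_j}(u,v_l)-1.$$

The rows of $B$ are restrictions of the vectors $D_{T_j}[u]-\mathbf 1\in X_u$, so $\operatorname{rank}B\le\dim X_u$.

By (5), all entries $S^i_{T_j}(u,v_j)$ vanish. Thus $B_{jj}=z_{w_j}(u,v_j)-1=1$. If $j\ne l$ and no edge joins $U_j$ and $U_l$, then $v_j,w_j\in N(u)\setminus N[v_l]$. By (6), all entries $S^i_{T_j}(u,v_l)$ vanish, and $B_{jl}=z_{w_j}(u,v_l)-1=0$.

Since $G$ is $L$-generic, the family has at most $L\dim X_u$ members. By maximality, every triangle of type I with first vertex $u$ contains an edge from $u$ to $\bigcup_jU_j$. Hence there are at most $2\Delta L\dim X_u$ such triangles.

*Type II.* Fix $w$. Take a maximal family of triangles $T_j=(u_j,v_j,w)$ of type II for which the sets $U_j:=\{u_j,v_j\}$ are pairwise disjoint. As $D_{T_l}[u_l]\notin X_{u_l}$, there is a linear functional $\psi_l$ on $\mathbb R^{N(u_l)}$ that vanishes on $X_{u_l}$ and takes the value $1$ at $D_{T_l}[u_l]$. Let

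$$B_{jl}:=\psi_l\big(D_{T_j}[u_l]\big).$$

The rows of $B$ are the images of the vectors $D_{T_j}\in W_w$ under one linear map, so $\operatorname{rank}B\le\dim W_w$.

The diagonal entries equal $1$. If $j\neq l$ and no edge joins $U_j$ and $U_l$, then $u_j,v_j\notin N[u_l]$, and (8) gives $B_{jl}=0$. As before, there are at most $2\Delta L\dim W_w$ triangles of type II with last vertex $w$.

Adding the three counts and using (7), we obtain

$$\frac\tau\Delta\le12\Lambda^2r+2L\big(2n+13\kappa\Lambda^2r+4\kappa\Lambda r\big)=4Ln+(26\Lambda^3+20\Lambda^2)\,r.$$

Since $\Lambda\ge4$, the right-hand side is at most $4Ln+31\Lambda^3r$. $\square$

**Remark 4.3.** *The proof applies to every convex set that contains the points $x^{ab}$ and satisfies the triangle inequalities.*

A rectangle covering argument for $S$ could not give this bound. By random choice, there are $O(\log n)$ sets $Y\subseteq V$ such that for every triangle $T$ and vertex $c\notin T$, some $Y$ contains $c$ and avoids $T$. For each such $Y$ and each $t\in V$, combine the triangles that contain $t$ and avoid $Y$ with the arcs $(a,b)$ that satisfy either $a\in Y$ and $z_t(a,b)>0$, or $b\in Y$ and $z_t(a,b)=2$. These $O(n\log n)$ rectangles cover exactly the positive entries of $S$.

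### 4.2. A nearly matching formulation

Let $\beta=\beta(G)$ be the maximum of $\min\{|I|,|J|\}$ over all sets $I,J\subseteq V$, not necessarily disjoint, such that no arc leads from $I$ to $J$. In particular, stable sets have at most $\beta$ elements.

Almost all inequalities in the formulation of [6] express membership in the cone

$$K(G):=\{(\xi,\eta)\in\mathbb R^V\times\mathbb R^V:\ \xi_v\le\eta_u\ \ \forall(u,v)\in A\}.$$

We compress this cone with perfect hash families, which Kaibel et al. [10] used to build small formulations for matchings and cycles of prescribed size.

**Lemma 4.4.** *The cone $K(G)$ has an extended formulation with $O(n\beta^3\log n)$ inequalities and $O(n\beta\log n)$ variables.*

*Proof.* A random map $V\to\{1,\dots,\beta^2\}$ is injective on a given set of size $\beta$ with probability at least $\frac12$. By the union bound, there is a family $\mathcal H$ of $O(\beta\log n)$ such maps that contains, for every set of size at most $\beta$, a map that is injective on this set.

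Let $K'$ be the cone of all $(\xi,\eta)$ for which there are $\sigma^h,\theta^h\in\mathbb R^V_{\geq0}$, $h\in\mathcal H$, with

$$\xi\le\sum_h\sigma^h,\qquad\sum_h\theta^h\le\eta,$$

$$\sum_{v\in N(u):\,h(v)=c}\sigma^h_v\le\theta^h_u\qquad\forall h\in\mathcal H,\ u\in V,\ c\in\{1,\dots,\beta^2\}.$$

These constraints imply $\sigma^h_v\le\theta^h_u$ for all $(u,v)\in A$, so $K'\subseteq K(G)$. As $A$ is symmetric, the cone $K'':=\{(-\eta,-\xi):(\xi,\eta)\in K'\}$ lies in $K(G)$ as well. It suffices to show

$$K(G)=K'+K''+\mathbb R\,(\mathbf 1,\mathbf 1).$$

Decomposing into level sets, we can write each element of $K(G)$ as a multiple of $(\mathbf 1,\mathbf 1)$ plus a nonnegative combination of $0/1$-vectors of $K(G)$. Such a vector has the form $(\chi^I,\mathbf 1-\chi^J)$, where no arc leads from $I$ to $J$.

If $|I|\le\beta$, choose $h\in\mathcal H$ injective on $I$. Setting $\sigma^h=\chi^I$, $\theta^h=\mathbf 1-\chi^J$ and all other variables to zero shows that the vector lies in $K'$. Otherwise $|J|\le\beta$, and in the same way $(\chi^J,\mathbf 1-\chi^I)\in K'$. Then $(\chi^I,\mathbf 1-\chi^J)\in K''+(\mathbf 1,\mathbf 1)$. $\square$

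For $U\subseteq V$, let $P_U$ be the polytope of all $x\in[-1,1]^V$ for which there are $f,g\in\mathbb R^V$ with

$$(x,\ \mathbf 1-x)\in K(G),\tag{9}$$

$$(f+x,\ g+\mathbf 1-x)\in K(G),\qquad(g+x,\ f+\mathbf 1-x)\in K(G),\tag{10}$$

$$g_u=0,\quad f_u\ge1\qquad\forall u\in U.\tag{11}$$

Condition (9) restates (2). For $U=\{i\}$, conditions (10) and (11) are the constraints (12)–(15) of [6] that belong to the vertex $i$. Negative coordinates are admitted for use in Section 4.3. By Lemma 4.4, $\operatorname{xc}(P_U)=O(n\beta^3\log n)$.

Give each edge $uv$ the weight $1-x_u-x_v$.

**Lemma 4.5** (cf. [6, Theorem 4.4]). *Let $x\in[-1,1]^V$ satisfy (2). Then $x\in P_U$ if and only if every odd walk with both ends in $U$ has weight at least $1$.*

*Proof.* Condition (10) says that $f_v-g_u$ and $g_v-f_u$ are at most the weight of $uv$, for every $(u,v)\in A$. Adding these inequalities alternately along an odd walk from $u$ to $u'$ shows that its weight is at least $f_{u'}-g_u$. For $u,u'\in U$ this is at least $1$.

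Conversely, let $f_v$ and $g_v$ be the least weights of an odd and of an even walk from $U$ to $v$. Replace values above $1$, including $\infty$, by $1$. Since the edge weights are nonnegative, (10) and (11) hold. $\square$

**Theorem 4.6.** *The polytope $P^{OC}(G)$ has an extended formulation with $O(n^2\beta^3\log n)$ inequalities and $O(n^2\beta\log n)$ variables.*

*Proof.* Inequality (3) states that $C$ has weight at least $1$. Every odd closed walk contains an odd cycle, and under (2) the weights are nonnegative. Lemma 4.5 therefore gives $P^{OC}(G)=\mathbb R^V_{\ge0}\cap\bigcap_{i\in V}P_{\{i\}}$. Now apply Lemma 4.4 to the $3n$ copies of $K(G)$. $\square$

### 4.3. An approximate formulation

If a small error is allowed, a single system (9)–(11) can serve many starting vertices. We use the theorem of Balas [3] in the following form: the convex hull of nonempty polytopes $P_1,\dots,P_s$ has extension complexity at most $\sum_j(\operatorname{xc}(P_j)+1)$.

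**Theorem 4.7.** *For every $\varepsilon\in(0,1)$ there is a polytope $P^\varepsilon$ with*

$$(1-\varepsilon)P^{OC}(G)\subseteq P^\varepsilon\subseteq P^{OC}(G)\qquad\text{and}\qquad\operatorname{xc}(P^\varepsilon)=O(\varepsilon^{-4}n\beta^{11}\log^5n).$$

*Proof.* Let $d:=\lceil\log_2n\rceil$, and let $q$ be the least prime with $q\ge6\beta(\beta+1)d/\varepsilon$. Label the vertices by distinct polynomials of degree less than $d$ over $\mathbb F_q$. Evaluation at the elements of $\mathbb F_q$ gives $q$ colorings $h:V\to\mathbb F_q$. Two distinct vertices receive the same color in fewer than $d$ of them.

For $U\subseteq V$ let $P'_U:=\{x\in P_\emptyset:x_u\le\frac13\ \forall u\in U\}$. For each coloring $h$ define

$$Q_h:=\bigcap_{U_1,U_2,U_3}\operatorname{conv}\big(P_{U_1}\cup P_{U_2}\cup P_{U_3}\cup P'_{U_1\cup U_2\cup U_3}\big),$$

where $U_1,U_2,U_3$ range independently over the color classes of $h$. Put

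$$P^\varepsilon:=\Big\{x:\ 0\le x\le x'\text{ for some }x'\in\operatorname{conv}\bigcup_hQ_h\Big\}.$$

The polytopes $P_U$, $P'_U$ and $Q_h$ contain $-\mathbf 1$, so Balas' theorem applies. It yields $\operatorname{xc}(P^\varepsilon)=O(q^4n\beta^3\log n)$, which is the stated bound.

We show $P^\varepsilon\subseteq P^{OC}(G)$. Each $Q_h$ satisfies (2). Given an odd cycle $C$, let $U_1,U_2,U_3$ be the classes of three consecutive vertices of $C$. Inequality (3) for $C$ holds on each $P_{U_j}$ by Lemma 4.5. It also holds on $P'_{U_1\cup U_2\cup U_3}$, because the three vertices contribute at most $1$ and the rest of $C$ is covered by $(|C|-3)/2$ disjoint edges. So it holds on $Q_h$. Inequalities (2) and (3) are preserved under convex combinations and under decreasing coordinates, which proves the inclusion.

Now let $x\in P^{OC}(G)$ and $Z:=\{v:x_v>\frac13\}$. The graph $G[Z]$ has no triangle. Its neighborhoods are thus stable, and its degrees are at most $\beta$. A maximal stable set of $G[Z]$ dominates $Z$, so $|Z|\le\beta(\beta+1)$. Define

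$$x^h_v:=\begin{cases}-1,&h(v)\in h(Z\setminus\{v\}),\\ x_v,&\text{otherwise.}\end{cases}$$

Then $x^h\le x$, so $x^h$ satisfies (2) and (3).

We claim that $x^h\in Q_h$. If $U_1\cup U_2\cup U_3$ avoids $Z$, then $x^h\in P'_{U_1\cup U_2\cup U_3}$. Otherwise some $U_j$ contains a vertex $a\in Z$, and $x^h_v=-1$ for all $v\in U_j\setminus\{a\}$. Consider an odd walk with ends $u,u'\in U_j$, weighted according to $x^h$. If $u=u'=a$, the walk contains an odd cycle and has weight at least $1$. If not, its weight is at least the alternating sum of its edge weights, which equals $1-x^h_u-x^h_{u'}\ge1$. Hence $x^h\in P_{U_j}$ by Lemma 4.5, and the claim follows.

A given coordinate is changed in at most $d|Z|\le\varepsilon q/6$ colorings, each time by at most $2$. The average $\bar x$ of the points $x^h$ therefore satisfies $\bar x\ge x-\frac\varepsilon3\mathbf 1$. Every $Q_h$ also contains $\frac13\mathbf 1$. Consequently $(1-\varepsilon)\bar x+\frac\varepsilon3\mathbf 1$ lies in $\operatorname{conv}\bigcup_hQ_h$, and it dominates $(1-\varepsilon)x$. $\square$

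## 5. Random instances

**Theorem 5.1.** *Fix $p_0<1$, let $10\sqrt{\ln n/n}\le p\le p_0$, and let $G=G(n,p)$. W.h.p. the following statements hold, with implied constants that depend only on $p_0$.*

*(a) For every $k\geq1$, every formulation of $P^{OC}(G)$ of width $k$ has size*

$$\Omega\left(pn^2\Big(\frac{\log(2/p)}{k\log n}\Big)^3\right).$$

*(b) $\operatorname{xc}(P^{OC}(G))=O(p^{-3}n^2\log^4n)$.*

*(c) For every $\varepsilon\in(0,1)$, some polytope between $(1-\varepsilon)P^{OC}(G)$ and $P^{OC}(G)$ has extension complexity $O(\varepsilon^{-4}p^{-11}n\log^{16}n)$.*

*Proof.* Put $\mu:=(n-2)p^2$, which is at least $99\ln n$ for large $n$. By Chernoff's inequality and the union bound, w.h.p. $m=\Theta(pn^2)$ and any two vertices have between $\mu/2$ and $2\mu$ common neighbors. Then no vertex is isolated, $\tau\ge m\mu/6$, and we may take $\Delta=2\mu$. Thus $\tau/\Delta\ge m/12$.

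In Lemma 2.3 we have $\bar p\le\min\{16p,\,1-(1-p_0)^{16}\}$. So w.h.p. $G$ is $L$-generic with $L=O(\log n/\log(2/p))$. As $Ln=o(m)$, Theorem 4.2 gives (a).

Let $s:=\lceil3\ln n/p\rceil$. If $\beta(G)\ge2s$, then there are two disjoint sets of size $s$ with no edge between them. This has probability at most $n^{2s}e^{-ps^2}\le n^{-s}$. Hence w.h.p. $\beta(G)=O(\log n/p)$, and Theorems 4.6 and 4.7 give (b) and (c). $\square$

Table 1 collects the bounds for fixed $p$.

*Table 1: Sizes of formulations for $P^{OC}(G(n,p))$ with fixed $p\in(0,1)$, valid w.h.p.*

| Formulation | Size |
|---|---|
| Yannakakis [14], de Vries and Perscheid [6] | $(2p+o(1))\,n^3$ |
| Exact and linear (Theorem 4.6) | $O(n^2\log^4n)$ |
| Every exact formulation of bounded width (Theorem 4.2) | $\Omega(n^2/\log^3n)$ |
| Linear, within a factor $1-\varepsilon$ (Theorem 4.7) | $O(\varepsilon^{-4}n\log^{16}n)$ |

Although the lower bound is close to $m$, it is not caused by the $m$ edge inequalities. By Lemma 4.4, for fixed $p$ these can be expressed in size $O(n\log^4n)$.

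For decreasing $p$, the bound in (b) is $o(mn)$ as long as $pn^{1/4}/\log n\to\infty$. If $p$ lies in the range of Theorem 5.1 and $p\le n^{-\delta}$ for a fixed $\delta>0$, then (a) gives $\operatorname{xc}(P^{OC}(G))=\Omega(m)$ with no logarithmic loss.

## 6. Conclusion

On random graphs of fixed density, the number of inequalities in the formulation of de Vries and Perscheid can be reduced by a factor of $n$, up to logarithms, and no further. Convex constraints of bounded width do not change this, whereas a fixed relative error saves almost another factor of $n$. The results are asymptotic and our formulations have dense rows, so we make no claim about running times.

Two questions remain open. For $p=n^{-\delta}$ our bounds do not determine the exponent of the extension complexity. Moreover, the lower bound does not cover relaxations of the stable set polytope that are stronger than $P^{OC}(G)$, since these may cut off the points $x^{ab}$. We do not know whether such a relaxation can have size $O(n^{2-\delta})$, for some $\delta>0$, for almost all graphs.
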